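# The price of rejection-free sampling from Skew Gaussian Processes: sharp bounds for classification, preference and mixed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skew Gaussian Processes (SkewGPs) give the exact posterior in Gaussian process classification, preference learning and mixed problems. Their predictions require samples from a truncated normal whose dimension $m$ is the number of binary and preference observations. Benavoli, Azzimonti and Piga draw these samples by linear elliptical slice sampling (*lin-ess*), and conclude that inference has the cubic cost of regression. We determine how many iterations this sampler needs. For every kernel and every classification or preference dataset, its relaxation time is the square of the log marginal likelihood, up to factors depending on the prior variance and one logarithm that cannot be removed. With noisy labels it is therefore of order $m^2$. When the latent function is bounded a-posteriori, the same slowdown affects the prediction at every test point, also in mixed problems. With dense covariance matrices, one effective sample then costs order $m^4$ operations.

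## 1 Introduction

Gaussian Process (GP) models with binary or preference observations have a non-Gaussian posterior. Building on the parametric result of Durante (2019), Benavoli et al. (2020) showed that this posterior is a Skew Gaussian Process (SkewGP), also when numeric observations are present. A posterior draw is the sum of a GP and a linear function of an $m$-dimensional truncated normal vector. They sample this vector with *lin-ess* (Gessner et al., 2020), which never rejects and costs $O(m^2)$ per iteration after one Cholesky factorisation. On this basis they assign to SkewGP inference the cubic complexity of GP regression.

This count is correct for a fixed number of iterations. However, lin-ess is a Markov chain, and we show that the number of iterations it needs is governed by the marginal likelihood. Write the marginal likelihood as $e^{-\Lambda}$. Roughly speaking, each iteration turns the current point by an angle $1/\Lambda$ in a fresh random direction, so that $\Lambda^2$ iterations are needed to forget it.

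Two further questions arise. The chain could be much slower, because it is trapped in corners of the truncation region. Conversely, predictions could decorrelate much faster than the whole vector, because with a smooth kernel they depend on a few directions only. We exclude the first possibility for all datasets, and the second whenever the latent function is bounded a-posteriori.

Table 1 summarises the results. There, $v-1$ is the largest prior variance of an argument of the probit link, and $L=\log(2+4m/\Lambda)$.

| Problem | Iterations per effective sample |
|---|---|
| Any classification or preference dataset | between $c\Lambda^2/(vL)$ and $Cv\Lambda^2$ |
| Worst such dataset, given $m$ and $v\ge2$ | $\Theta(vm^2)$ |
| Labels with a fixed noise level, fixed $v$ | $\Theta(m^2)$ |
| Mixed, with bounded posterior and fixed $v$ | $\Theta(m^2)$, at every test point |

*Table 1: The cost of lin-ess. The first three rows refer to the relaxation time.*

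### 1.1 Observation models and samplers

We take a GP prior on $f$ and inputs $X$. The data are numeric observations $Y$ with a Normal likelihood, possibly none, and $m\ge1$ observations with the affine probit likelihood
$$\prod_{i=1}^m\Phi(\mu_i),\qquad \mu=Z+Wf(X).$$

**Binary:** The prior mean is zero, $Z=0$ and $W=\mathrm{diag}(y_1,\dots,y_m)$ with $y_i=\pm1$.

**Preference:** The prior mean is zero, $Z=0$, and $\mu_i$ is the scaled difference between the values of $f$ at the winner and the loser of the $i$-th comparison.

**Mixed:** Numeric observations, a prior mean and a shift $Z$ are all allowed.

**State-of-the-art:** Elliptical slice sampling is due to Murray et al. (2010). Gessner et al. (2020) specialised it to linear constraints, and Wu and Gardner (2024) reduced the cost of finding the feasible angles. Natarovskii et al. (2021) proved geometric ergodicity for suitably regular positive likelihoods, which excludes hard constraints. For preferential SkewGPs, Takeno et al. (2023) observed experimentally that lin-ess mixes more slowly than Gibbs sampling. We are not aware of published bounds on its relaxation time for these posteriors.

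More is known about the sampler of Albert and Chib (1993). Qin and Hobert (2019) gave conditions under which it remains fast as the sample grows, with a fixed number of covariates. The bound of Ascolani and Zanella (2025) gives it a relaxation time $O(vm)$ for every classification dataset.

The closest work in technique is Kook and Vempala (2026), who bound the spectral gap of hit-and-run on a convex body. They build a dual certificate from a vector field that vanishes at the boundary. An argument of Zsuppán (2020) then reduces the problem to a Poincaré inequality weighted by the distance to the boundary. Our proof of Theorem 1 transfers this scheme from chords and Lebesgue measure to ellipses and Gaussian measure. Their weighted inequality carries the square of the dimension. Ours (Lemma 3) has no explicit dependence on the dimension, which allows it to be matched by a lower bound dataset by dataset.

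Section 2 fixes the notation and recalls the tools we use. Section 3 determines the relaxation time, Section 4 treats predictions, and Section 5 concludes. Proofs are deferred to the Appendix.

## 2 Background on the SkewGP posterior and lin-ess

We write $c,C$ for positive universal constants and $c_B,C_B$ for positive constants depending only on $B$. Their values may change between occurrences. Inequalities between vectors are componentwise.

### 2.1 Additive representation

Let $\tilde\xi,\tilde\Omega$ be the mean and covariance functions of $f$ given the numeric observations alone. Set
$$\gamma=Z+W\tilde\xi(X),\qquad \Gamma=I+W\tilde\Omega(X,X)W^T,\qquad v=\max_i\Gamma_{ii}.$$
Thus $\Gamma\succeq I$, and $\gamma=0$ in binary and preference problems.

Multiplying by the probit likelihood amounts to conditioning on $z>0$, where $z=\mu+\varepsilon$ and $\varepsilon\sim N(0,I)$. The posterior law of $z$, denoted by $Q$, is therefore $N(\gamma,\Gamma)$ conditioned on $z>0$. Gaussian conditioning gives the additive representation
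$$f(x)=\tilde\xi(x)+a(x)^T(z-\gamma)+f_0(x),\qquad a(x)=\Gamma^{-1}W\tilde\Omega(X,x),\tag{1}$$
where $f_0$ is a centred GP independent of $z$. All the skewness is carried by $a(x)^Tz$. Given $\mu$, the $z_i$ are independent $N(\mu_i,1)$ variables conditioned to be positive.

### 2.2 Linear elliptical slice sampling

From the state $z$, lin-ess draws $\nu\sim N(0,\Gamma)$ and forms the ellipse
$$z(\theta)=\gamma+(z-\gamma)\cos\theta+\nu\sin\theta .$$
Let $J=J(z,\nu)$ be the connected component of $\{\theta\in\mathbb R/2\pi\mathbb Z: z(\theta)>0\}$ that contains $0$. The next state is $z(\theta)$, with $\theta$ uniform on $J$. Call the transition operator $P$.

We sample from one interval, following our reading of Algorithm 1 of Benavoli et al. (2020). Gessner et al. (2020) sample from all feasible angles. For $\gamma=0$ the two rules coincide, because each constraint holds on a half-circle containing $0$.

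Unless stated otherwise, expectations and the norms $\|\cdot\|_k$ refer to the posterior and an independent $\nu$. We write $\|\cdot\|$ for $\|\cdot\|_2$, and $\|J\|_4$ for the $L^4$ norm of the length $|J|$. The Dirichlet form and the *relaxation time* are
$$\mathcal E(g)=E[g\,(I-P)g],\qquad \tau=\sup_{g\text{ nonconstant}}\frac{\mathrm{Var}(g)}{\mathcal E(g)} .$$

The flow $R_\theta(z,\nu)=(z(\theta),z'(\theta))$ preserves $N(\gamma,\Gamma)\otimes N(0,\Gamma)$. Also, for $\theta\in J(z,\nu)$ we have $J(R_\theta(z,\nu))=J(z,\nu)-\theta$. Hence
$$\mathcal AG=|J|^{-1}\int_JG\circ R_\theta\,d\theta$$
is the orthogonal projection onto the functions of $(z,\nu)$ that are constant along arcs. Since $Pg=E[\mathcal Ag\mid z]$, the operator $P$ is self-adjoint and positive semidefinite, and
$$\mathcal E(g)=\|g-\mathcal Ag\|^2.\tag{2}$$
The uniform law on an interval of length $l$ has Poincaré constant $l^2/\pi^2$. Applying this on each arc gives, for $g\in C^1$,
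$$\mathcal E(g)\le\pi^{-2}E\big[|J|^2(\nu^T\nabla g)^2\big]\le\pi^{-2}\|J\|_4^2\,\|\nu^T\nabla g\|_4^2.\tag{3}$$

Let $\rho_t(g)\ge0$ be the lag-$t$ autocorrelation of $g$ in the stationary chain. The integrated autocorrelation time $\tau(g)=1+2\sum_{t\ge1}\rho_t(g)$ is the number of iterations per effective sample of $g$. By the spectral theorem, $\tau(g)\le2\tau$.

### 2.3 The marginal likelihood and its gradient

Let $\Phi_m(\cdot\,;\Gamma)$ be the CDF of $N(0,\Gamma)$. The marginal likelihood of the probit observations, given $Y$, is $\Phi_m(\gamma;\Gamma)$. Define
$$\Lambda=-\log\Phi_m(\gamma;\Gamma),\qquad p=\nabla_\gamma\log\Phi_m(\gamma;\Gamma),\qquad S=\sum_ip_i,\qquad M=p^T\Gamma p .$$
The entry $p_i>0$ is the posterior density of $z_i$ at $0$, so $S$ measures how much mass lies near the boundary. Write $\lambda=\phi/\Phi$, where $\phi$ is the standard Normal PDF.

**Lemma 1.**

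(a) *For every positive definite $\Gamma$, we have $Ez=\gamma+\Gamma p$ and $M\le\min\{2\Lambda,\ m-p^T\gamma\}$.*

(b) *In the model of Section 2.1, $p_i=E\lambda(\mu_i)$. If $\max_i|\gamma_i|\le B$, then $S\le(1+B)m$.*

(c) *If $\gamma=0$, then $S^2\ge\Lambda^2/(8vL)$, where $L=\log(2+4m/\Lambda)$.*

### 2.4 Gaussian and log-concave inequalities

We use the following published results.

- **(F1)** The function $\gamma\mapsto\log\Phi_m(\gamma;\Gamma)$ is concave (Prékopa, 1973).
- **(F2)** Let $w$ have density $e^{-V}$ on an open convex set, with $V-\alpha|w|^2/2$ convex and $\alpha>0$. Then $\mathrm{Var}(g)\le\alpha^{-1}E|\nabla g|^2$ and $\mathrm{Ent}(g^2)\le2\alpha^{-1}E|\nabla g|^2$ for $g\in C^1$. Moreover, $Ee^{\beta^T(w-Ew)}\le e^{|\beta|^2/(2\alpha)}$ for all $\beta$ (Bobkov and Ledoux, 2000).
- **(F3)** If $w,\omega$ are independent standard Normal vectors and $0\le\theta\le\pi/2$, then $\Pr(w\in K,\ w\cos\theta+\omega\sin\theta\in K)\le\Pr(w\in K)^{2/(1+\cos\theta)}$ for every Borel set $K$. This is hypercontractivity (Nelson, 1973) applied to an indicator.
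- **(F4)** A centred Normal vector $r$ satisfies $\Pr(\max_i|r_i|\le t)\ge\prod_i\Pr(|r_i|\le t)$ (Šidák, 1967).
- **(F5)** Two log-concave probability densities on a Euclidean space, at total variation distance at most $1/4$, have Poincaré constants within a universal factor of each other (Milman, 2009).

## 3 Relaxation time of lin-ess

We first bound $\tau$ from below and from above in terms of $p$. We then convert both bounds into statements about the marginal likelihood.

### 3.1 Lower bound

The coordinates of $\nu$ can be strongly correlated, so one draw may move away from many constraints at once. The next lemma shows that long arcs are nevertheless rare, whatever the kernel.

**Lemma 2.** *Let $\Gamma\succeq I$ and $\max_i|\gamma_i|\le B$. Then $\|J\|_4\le C(1+B)/S$.*

**Corollary 1.** *If $\Gamma\succeq I$ and $\gamma=0$, then $\tau\ge\|J\|_4^{-2}\ge cS^2$.*

A better choice of the angle within $J$ cannot remove this obstruction. Consider any rule that is reversible for the uniform law on each arc. It leaves $\mathcal Ag$ unchanged, so by (2) and the triangle inequality the mean squared increment of $g$ is at most $4\mathcal E(g)$. Its relaxation time is thus at least $\tau/2$.

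### 3.2 Upper bound

In this subsection $\gamma$ is arbitrary and $\Gamma$ is any positive definite matrix, so SkewGP priors are covered too. Use the whitened coordinates $w=\Gamma^{-1/2}(z-\gamma)$. Then $Q$ is the standard Normal law conditioned on the open polyhedron $K=\{w:z>0\}$. The distance to the boundary of $K$ is
$$\delta(w)=\min_i z_i/\sqrt{\Gamma_{ii}} .$$
For any vector $b$ with $b_i\ge\sqrt{\Gamma_{ii}}$ for all $i$, define
$$\kappa(b)=8\sqrt{b^T\Gamma^{-1}b}+b^Tp .$$

**Lemma 3.** *For every such $b$ and every $g\in C^1(K)\cap L^2(Q)$,*
$$\mathrm{Var}(g)\le\kappa(b)^2\,E\big[\delta^2|\nabla_w g|^2\big].$$

**Theorem 1.** *For every such $b$, we have $\tau\le3+12\,\kappa(b)^2$.*

Sampling from all feasible angles replaces $\mathcal A$ by the projection onto a smaller subspace. By (2), Theorem 1 holds for that version as well.

### 3.3 Classification and preference learning

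We apply Theorem 1 with $b$ proportional to $Ez+p$, and combine it with Corollary 1.

**Theorem 2.** *For every kernel and every binary or preference dataset,*
$$c\,\frac{\Lambda^2}{v\log(2+4m/\Lambda)}\ \le\ \tau\ \le\ C\,v\,\min\{\Lambda,m\}^2.\tag{4}$$

Noise in the labels forces $\Lambda$ to be large, whether or not the model is well specified.

**Corollary 2.** *Fix the kernel and the inputs, or the compared pairs. Let the $m$ outcomes be independent with arbitrary success probabilities $s_i$, and suppose that $N=\sum_i\min\{s_i,1-s_i\}>0$. With probability at least $1-e^{-N/2}$,*
$$\tau\ge \frac{cN^2}{v\log(2+8m/N)}.$$
*In particular, $\tau=\Theta(m^2)$ with this probability if $v$ is fixed and $N/m$ is bounded away from zero.*

**Example: a single class.** The logarithm in (4) is necessary. Take $m$ positive labels at one input of prior variance $1$, so that $\Gamma=I+\mathbf 1\mathbf 1^T$ and $v=2$. Then $e^{-\Lambda}=\int\Phi^m\phi=1/(m+1)$.

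For $b=\sqrt2\,\mathbf 1$ we have $b^T\Gamma^{-1}b\le2$ and $(b^Tp)^2=2S^2\le2M\le4\Lambda$. Theorem 1 gives $\tau\le C\log(m+1)$, which matches the left side of (4). In this example lin-ess is fast, while the Albert–Chib sampler is slow (Ascolani and Zanella, 2025, Proposition 8).

The right side of (4) is also attained, including its dependence on $v$.

**Proposition 1.** *For every $v\ge2$ and every multiple $m$ of $16$, there is a classification problem with eight distinct inputs for which $\tau\ge c\,vm^2$.*

## 4 Application to predictions and mixed problems

Corollary 1 exhibits one slow function, namely $z^T\Gamma^{-1}z$. Active learning and Bayesian optimisation use the predictions (1), and so depend on the linear functions $a(x)^Tz$. We show that all of these are slow under the condition
$$\max_i|\gamma_i|\le B,\qquad \Pr\big(\max_i|\mu_i|\le B\ \big|\ \text{data}\big)\ge\tfrac34.\tag{5}$$

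Condition (5) is typical for data generated by the model. Fix the design in advance and let $U=\max_i|\mu_i|$, which does not depend on the signs given by the labels. Suppose that the prior mean of $U$ is at most $B_0$. For a continuous GP on a compact domain, with bounded shifts and a fixed noise level, $B_0$ can be chosen independently of $m$. By Markov's inequality, the second part of (5) fails with probability at most $4B_0/B$. Since $|\gamma_i|\le E[U\mid Y]$, the first part fails with probability at most $B_0/B$.

**Lemma 4.** *Under (5), every $F\in L^2(Q)$ satisfies $\mathrm{Var}(F)\le C_B\,E\,\mathrm{Var}(F\mid\mu)$. If $F$ is also $C^1$, then $\mathrm{Var}(F)\le C_B\,E|\nabla_zF|^2$.*

**Theorem 3.** *Consider a binary, preference or mixed problem satisfying (5). For every $a\ne0$ and every $t\ge1$, the function $g(z)=a^Tz$ satisfies*
$$\rho_t(g)\ge1-C_B\Big(\frac{vt}{m^2}\Big)^{1/5},\qquad c_B\,\frac{m^2}{v}\le\tau(g)\le2\tau\le C_B\,vm^2 .$$

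This does not follow by inserting $g$ into (3). That estimate involves the prior variance $a^T\Gamma a$, which for a smooth kernel can be of order $m$ times the posterior variance. The proof instead changes $g$ in a thin layer along the boundary so that its gradient has mean zero. The change is small in $L^2$, but it removes the contribution of the large eigenvalues of $\Gamma$.

Let $\bar g_T$ be the average of $g$ over $T$ consecutive stationary iterates. Theorem 3 gives
$$\mathrm{Var}(\bar g_T)\ge\big(1-C_B(vT/m^2)^{1/5}\big)\mathrm{Var}(g).$$
The expected empirical variance of these iterates is $\mathrm{Var}(g)-\mathrm{Var}(\bar g_T)$. So when $T=o(m^2/v)$, the whole run is worth one draw of the term of (1) that carries the skewness.

Burn-in does not help. If it brings the chain within total variation distance $\epsilon$ of $Q$, then the remaining trajectory is within $\epsilon$ of a stationary one.

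The slowdown is caused by the sampler. The Albert–Chib chain alternates between $z\mid\mu$ and $\mu\mid z$, and also costs $O(m^2)$ per iteration. Its Dirichlet form is $E\,\mathrm{Var}(F\mid\mu)$, so by Lemma 4 its relaxation time under (5) is at most $C_B$.

**Example: a short lengthscale.** The constants are explicit when $\gamma=0$ and $\Gamma=vI$. Put $\omega=\Gamma^{-1/2}\nu$ and write $(w_i,\omega_i)=r_i(\cos\alpha_i,\sin\alpha_i)$. The $\alpha_i$ are independent and uniform on $(-\pi/2,\pi/2)$. They are independent of the radii, and $Er_i^2=2$.

Here $J=(-l_1,l_2)$, where $l_1,l_2$ are the two extreme spacings of the $\alpha_i$. Hence
$$E\theta^2=\tfrac13E(l_1^2-l_1l_2+l_2^2)=\frac{\pi^2}{(m+1)(m+2)} .$$
Since $|w_i(\theta)-w_i|\le r_i|\theta|$, we get $\mathcal E(w_i)\le\pi^2/m^2$. As $\mathrm{Var}(w_i)=1-2/\pi$ and $I-P^t\preceq t(I-P)$,
$$\rho_t(z_i)\ge1-\frac{\pi^2t}{(1-2/\pi)m^2}.$$
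The largest timing experiment of Benavoli et al. (2020) has $m=4500$ and $3100$ iterations. With these sizes and the present diagonal kernel, the first and last values of each $z_i$ in a stationary run have correlation above $0.995$.

## 5 Conclusions

The number of lin-ess iterations per effective SkewGP sample is essentially the squared log marginal likelihood. With label noise it is quadratic in the number of probit observations, and under (5) this holds for every prediction. The cubic complexity of SkewGP inference therefore cannot be obtained from lin-ess at a fixed effective sample size. Under (5), data augmentation is faster by a factor of order $m^2$ for fixed $v$ and $B$.

Our lower bounds concern relaxation and autocorrelation times, and we have not optimised the constants. We leave open the burn-in needed from a particular starting point. We also leave open the extension of Theorem 3, for $\gamma\neq0$, to the version of lin-ess that samples from several arcs.

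## Appendix A: Proofs

### Proof of Lemma 1

(a) Differentiating $\Phi_m(\gamma;\Gamma)=\int_{z>0}\phi_m(z-\gamma;\Gamma)\,dz$ gives $p=\Gamma^{-1}E(z-\gamma)$, the classical formula of Tallis (1961). Thus $M=|Ew|^2$.

The density of $w$ is at most $e^\Lambda$ times the standard Normal density. By Jensen's inequality,
$$e^{M}\le Ee^{(Ew)^Tw}\le e^{\Lambda+M/2},$$
so $M\le2\Lambda$.

Integration by parts in $z_i$ gives $E[z_i(\Gamma^{-1}(z-\gamma))_i]=1$. There is no boundary term, because $z_i$ vanishes on the corresponding face. Summing over $i$ yields $E|w|^2+p^T\gamma=m$, and $M\le E|w|^2$.

(b) We have $\Phi_m(\gamma;\Gamma)=E\prod_i\Phi(\gamma_i+\zeta_i)$ with $\zeta\sim N(0,\Gamma-I)$. Differentiating gives $p_i=E\lambda(\mu_i)$. Since $\Gamma\succeq I$,
$$S^2\le m|p|^2\le mM\le m^2+BmS .$$
This forces $S\le(1+B)m$.

(c) Let $t^2=2vL$, so that $e^{-t^2/(2v)}=e^{-L}\le\min\{1/2,\ \Lambda/(4m)\}$. By (F4),
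$$\Phi_m(t\mathbf 1;\Gamma)\ge(1-e^{-L})^m\ge\exp(-2me^{-L})\ge e^{-\Lambda/2}.$$
By (F1), $\log\Phi_m(t\mathbf 1;\Gamma)\le-\Lambda+tS$. Hence $S\ge\Lambda/(2t)$. ∎

### Proof of Lemma 2

For $0<\theta<\pi/2$, let $q(\theta)=\Pr(z(\theta)>0)$ and $t=\tan\theta$. We bound $q$ in two ways and multiply the bounds so that $\Lambda$ cancels.

We have $z(\theta)=(z+d)\cos\theta$, where $d=t\nu+(\sqrt{1+t^2}-1)\gamma$. Let $d^-_i=\max\{-d_i,0\}$. Conditioning on $\nu$ and using (F1),
$$q(\theta)=E\,\frac{\Phi_m(\gamma-d^-;\Gamma)}{\Phi_m(\gamma;\Gamma)}\le Ee^{-p^Td^-}.\tag{6}$$
Now $d_i^-=(|d_i|-d_i)/2$ and $\sqrt{1+t^2}-1\le t^2/2$. The Cauchy–Schwarz inequality gives
$$q(\theta)\le e^{t^2BS/4}\,\Big(Ee^{-\sum_ip_i|d_i|}\Big)^{1/2}\Big(Ee^{tp^T\nu}\Big)^{1/2}.$$
The last expectation equals $e^{t^2M/2}$.

For the other one, write $\nu=\zeta+\varepsilon$ with independent $\zeta\sim N(0,\Gamma-I)$ and $\varepsilon\sim N(0,I)$. Given $\zeta$, the $|d_i|$ are independent and stochastically larger than $t|\varepsilon_i|$. The bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $Ee^{-s|\varepsilon_i|}\le\exp(-s\sqrt{2/\pi}+s^2/2)$ for $s\geq 0$. Using $|p|^2\le M\le2\Lambda$, we obtain
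$$q(\theta)\le\exp\Big(-\frac{tS}{\sqrt{2\pi}}+t^2\Lambda+\frac{t^2BS}{4}\Big).\tag{7}$$

On the other hand, $\tan(\theta/2)=t/(1+\sqrt{1+t^2})$. So for $t\le1$, (F3) gives
$$q(\theta)\le e^{-\Lambda\tan^2(\theta/2)}\le e^{-t^2\Lambda/6}.\tag{8}$$
Multiply (7) by the sixth power of (8), and note that $1/\sqrt{2\pi}-1/4>1/7$. For $t\le1/(1+B)$ this gives $q(\theta)^7\le e^{-tS/7}$. Therefore
$$q(\theta)\le e^{-\theta S/49}\qquad\text{for }0<\theta\le\theta_0:=\arctan\frac1{1+B}.$$

Let $\theta_+\in(0,2\pi]$ be the first positive angle at which the ellipse leaves the open orthant, with $\theta_+=2\pi$ if it never does. Define $\theta_-$ in the same way for $-\nu$. The two have the same law, and $|J|\le\theta_++\theta_-$. Since $\theta_0\ge\pi/(4(1+B))$, for $0<\theta\le2\pi$ we have
$$\Pr(\theta_+>\theta)\le q(\min\{\theta,\theta_0\})\le\exp\Big(-\frac{\theta S}{392(1+B)}\Big).$$
Integrating this tail proves the lemma. ∎

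### Proof of Corollary 1

Take $g=z^T\Gamma^{-1}z=|w|^2$. As $\gamma=0$, the set $K$ is a cone, so conditioning on it does not change the law of $|w|$. Thus $g\sim\chi^2_m$ and $\mathrm{Var}(g)=2m$.

With $\omega=\Gamma^{-1/2}\nu$, we have $\nu^T\nabla_zg=2\omega^Tw$. Its fourth moment is $48m(m+2)\le144m^2$. By (3), $\mathcal E(g)\le12\pi^{-2}m\|J\|_4^2$, and hence $\tau\ge\|J\|_4^{-2}$. Now apply Lemma 2 with $B=0$. ∎

### Proof of Lemma 3

We may assume that $\|\delta\nabla g\|<\infty$. We may also assume that $g$ is bounded, by replacing it with $k\tanh(g/k)$ and letting $k\to\infty$.

Let $E_2$ denote expectation under the probability measure proportional to $\delta^2Q$. Subtract a constant from $g$ so that $E_2g=0$. Put $\beta=\Gamma^{-1/2}b$ and $\ell(w)=\beta^Tw$. Then $|\beta|^2=b^T\Gamma^{-1}b$, and $E\ell=b^Tp$ by Lemma 1(a).

*Step 1: a Hardy inequality.* The derivative of $z_i$ along $\beta$ is $b_i\ge\sqrt{\Gamma_{ii}}$. Hence $\beta^T\nabla\delta\ge1$ almost everywhere, and every line parallel to $\beta$ meets $K$ in a half-line. The function $\delta g^2e^{-|w|^2/2}$ tends to zero at both ends of this half-line. Its derivative along $\beta$ is integrable over $K$. By Fubini's theorem,
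$$0=E\big[g^2\,\beta^T\nabla\delta+2\delta g\,\beta^T\nabla g-\delta\ell g^2\big].$$
The Cauchy–Schwarz inequality now gives
$$\|g\|\le2|\beta|\,\|\delta\nabla g\|+\|\delta\ell g\|.\tag{9}$$

*Step 2: fluctuations of $\ell$.* Since $\delta$ is concave, $-\log\delta$ is convex. So (F2) applies to $E_2$ with $\alpha=1$, and in particular
$$\|\delta g\|\le\|\delta\nabla g\|.\tag{10}$$
Let $\bar\ell=E_2\ell$ and $V=(\ell-\bar\ell)^2/(4|\beta|^2)$. Write $e^V$ as the average of $\exp\big(s(\ell-\bar\ell)/(\sqrt2|\beta|)\big)$ over a standard Normal $s$. The last part of (F2) then gives $E_2e^V\le\sqrt2$. By the variational inequality for entropy and (F2),
$$E_2[g^2V]\le\mathrm{Ent}_2(g^2)+E_2[g^2]\log E_2e^V\le\big(2+\tfrac12\log2\big)E_2|\nabla g|^2 .$$
Therefore
$$\|\delta(\ell-\bar\ell)g\|\le\sqrt{10}\,|\beta|\,\|\delta\nabla g\|.\tag{11}$$

*Step 3: the mean of $\ell$.* By (F1), the function $\psi(t)=\Pr(\delta>t)$ is log-concave on $[0,\infty)$. As $\psi(0)=1$, it satisfies $\psi(s+t)\le\psi(s)\psi(t)$. Consequently,
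$$\frac{E\delta^4}{24}=\int_0^\infty\!\!\int_0^\infty st\,\psi(s+t)\,ds\,dt\le\Big(\frac{E\delta^2}{2}\Big)^2 .$$
By (F2) for $Q$, we have $\mathrm{Var}(\ell)\le|\beta|^2$. Hence
$$|\bar\ell-b^Tp|=\frac{|E[\delta^2(\ell-E\ell)]|}{E\delta^2}\le\sqrt6\,|\beta|.\tag{12}$$

Combining (9)–(12),
$$\|g\|\le\big((2+\sqrt{10}+\sqrt6)|\beta|+b^Tp\big)\|\delta\nabla g\|\le\kappa(b)\,\|\delta\nabla g\|.\qquad∎$$

### Proof of Theorem 1

We work in the whitened coordinates, with $\omega=\Gamma^{-1/2}\nu$ and $w(\theta)=w\cos\theta+\omega\sin\theta$. For a vector field $u\in C_c^\infty(K;\mathbb R^m)$, define
$$Du=\mathrm{div}\,u-w^Tu,\qquad A_{ij}(u)=\partial_ju_i-\partial_iu_j,$$
and introduce the inner product
$$\langle u,\tilde u\rangle_H=E[u^T\tilde u]+\sum_{i,j}E[\partial_ju_i\,\partial_j\tilde u_i].$$
Integration by parts gives $E[\varphi\,Du]=-E[u^T\nabla\varphi]$ for smooth $\varphi$. Also, $\partial_iDu=D(\partial_iu)-u_i$. Together these yield
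$$\langle u,\tilde u\rangle_H=E[Du\,D\tilde u]+\sum_{i,j}E[A_{ij}(u)\,\partial_j\tilde u_i].\tag{13}$$
In particular, with $|\cdot|_F$ the Frobenius norm,
$$\|u\|_H^2=\|Du\|^2+\tfrac12E|A(u)|_F^2.\tag{14}$$
Let $H$ be the completion of $C_c^\infty(K;\mathbb R^m)$ in this norm. The maps $D,A$ and both identities extend to $H$ by continuity. By mollification, $H$ contains all Lipschitz fields with compact support in $K$.

Fix $g\in L^2(Q)$.

*Step 1: a dual certificate.* For $\tilde u\in C_c^\infty(K;\mathbb R^m)$, put
$$G(w,\omega)=\frac{d}{d\theta}\Big[w'(\theta)^T\tilde u(w(\theta))\Big]_{\theta=0}=\omega^T(\nabla\tilde u)\,\omega-w^T\tilde u .$$
Either $J$ is the whole circle, or $\tilde u$ vanishes at both ends of the arc. In both cases $\mathcal AG=0$.

Moreover, $E[G\mid w]=D\tilde u$ and $\mathrm{Var}(G\mid w)\le2|\nabla\tilde u|_F^2$. By (14), $\|G\|^2\le3\|\tilde u\|_H^2$. Using (2),
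$$|E[g\,D\tilde u]|=|E[(g-\mathcal Ag)G]|\le\sqrt{3\mathcal E(g)}\,\|\tilde u\|_H .$$
The Riesz representation theorem provides $u\in H$ such that
$$\|u\|_H^2\le3\mathcal E(g),\qquad \langle u,\tilde u\rangle_H=E[g\,D\tilde u]\quad\text{for all }\tilde u\in H.$$

*Step 2: the remainder.* Set $h=g-Du$, $A=A(u)$ and $\alpha^2=\frac12E|A|_F^2$. By (13),
$$E[h\,D\tilde u]=\sum_{i,j}E[A_{ij}\,\partial_j\tilde u_i]\qquad\text{for all }\tilde u\in H.\tag{15}$$
Take $\tilde u=\nabla\varphi$ with $\varphi\in C_c^\infty(K)$. The right side vanishes because $A$ is antisymmetric. So $\Delta h-w^T\nabla h=0$ in the sense of distributions, and $h$ is smooth in $K$ by interior elliptic regularity.

Next take $\tilde u=\chi_k^2\nabla h$, where
$$\chi_k=\min\{(\delta-1/k)_+,\ (k-|w|)_+\}.$$
The function $\chi_k$ is 1-Lipschitz, has compact support in $K$, and increases to $\delta$ as $k\to\infty$. The Hessian of $h$ drops out of (15) by antisymmetry, which leaves
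$$-E[\chi_k^2|\nabla h|^2]=2E[\chi_k\,\nabla h^TA\,\nabla\chi_k].$$
An antisymmetric matrix has operator norm at most $|A|_F/\sqrt2$. Hence $\|\chi_k\nabla h\|\le2\alpha$, and by monotone convergence $\|\delta\nabla h\|\le2\alpha$.

*Step 3: conclusion.* Apply Lemma 3 to $h$, and then the Cauchy–Schwarz inequality and (14):
$$\mathrm{Var}(g)\le\big(\|Du\|+2\kappa(b)\alpha\big)^2\le\big(1+4\kappa(b)^2\big)\|u\|_H^2\le\big(3+12\kappa(b)^2\big)\mathcal E(g).\qquad∎$$

### Proof of Theorem 2 and Corollary 2

The lower bound in (4) follows from Corollary 1 and Lemma 1(c).

For the upper bound, take $b=2\sqrt v\,(\Gamma p+p)$. A $N(s,1)$ variable conditioned to be positive has mean $s+\lambda(s)$. By Lemma 1 and $\gamma=0$,
$$(\Gamma p+p)_i=Ez_i+p_i=E[\mu_i+2\lambda(\mu_i)].$$
The function $s+\lambda(s)$ is positive and increasing, and $\lambda$ is positive and decreasing. Their sum is therefore at least $\lambda(0)>1/2$ everywhere. So $b_i\ge\sqrt v$, as Theorem 1 requires.

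Since $\Gamma^{-1}\preceq I\preceq\Gamma$, we have $b^T\Gamma^{-1}b\le16vM$ and $b^Tp\le4\sqrt v\,M$. By Lemma 1(a), $M\le\min\{2\Lambda,m\}$. This minimum is at least $1$, because $\Lambda\ge\log2$. Hence $\kappa(b)\le36\sqrt v\,\min\{2\Lambda,m\}$, and Theorem 1 proves (4).

For Corollary 2, the marginal likelihoods of the $2^m$ outcome vectors sum to one. So at most $e^{N/2}$ of them have $\Lambda\le N/2$. Each outcome vector has true probability at most $\prod_i\max\{s_i,1-s_i\}\le e^{-N}$. Therefore $\Pr(\Lambda\le N/2)\le e^{-N/2}$. It remains to note that the left side of (4) increases with $\Lambda$. ∎

### Proof of Proposition 1

Let $n=m/16$ and $\sigma^2=v-1\ge1$. Take eight inputs at which the values of $f$ are a-priori independent $N(0,\sigma^2)$. Give each input $n$ positive and $n$ negative labels. The posterior of each $\mu_i$ is symmetric, so $p_i\ge\lambda(0)/2\ge1/3$.

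The coordinates of $\nu$ form eight independent blocks. Within a block, $\nu_i=y_i\zeta+\varepsilon_i$ with $\zeta\sim N(0,\sigma^2)$. Let $\bar\varepsilon_+$ and $\bar\varepsilon_-$ be the averages of $\varepsilon_i$ over the positive and the negative labels of the block. Put $r=|\bar\varepsilon_+|+|\bar\varepsilon_-|$, so that $Er\le2/\sqrt n$. By convexity,
$$\sum_{i\in\text{block}}\nu_i^-\ge n\big[(\zeta+\bar\varepsilon_+)^-+(-\zeta+\bar\varepsilon_-)^-\big]\ge n\,(|\zeta|-r)_+ .$$
The variable $|\zeta|$ is independent of $r$ and has density at most $1/\sigma$. So for $s>0$,
$$Ee^{-s(|\zeta|-r)_+}\le\frac{Er+1/s}{\sigma}.$$
Insert this into (6) with $s=(n/3)\tan\theta$. For $0<\theta<\pi/2$ we obtain
$$\Pr(\theta_+>\theta)\le\Big(\frac{2}{\sigma\sqrt n}+\frac{3}{\sigma n\tan\theta}\Big)^8 .$$
For $\theta\ge\pi/2$, monotonicity gives the bound $(2/(\sigma\sqrt n))^8$. Integrating the minimum of these bounds and $1$ against $4\theta^3d\theta$ on $(0,2\pi)$ yields
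$$E\theta_+^4\le C(\sigma\sqrt n)^{-8}+C(\sigma n)^{-4}\le C(\sigma n)^{-4}.$$
By Corollary 1, $\tau\ge\|J\|_4^{-2}\ge c\sigma^2n^2\ge c\,vm^2$. ∎

### Proof of Lemma 4

The posterior of $\mu$ is log-concave on the affine space $\gamma+\mathrm{range}(\Gamma-I)$, which we equip with the Euclidean metric. If this space is a point, the first claim is trivial.

Otherwise, the negative log density is a convex quadratic plus $-\sum_i\log\Phi(\mu_i)$. On the cube $[-B,B]^m$ it is $\alpha_B$-strongly convex, where
$$\alpha_B=\min_{|s|\le B}(-\log\Phi)''(s)>0 .$$
By (F2), the posterior conditioned on the cube has Poincaré constant at most $1/\alpha_B$. By (5), this conditioned law is within total variation distance $1/4$ of the posterior. So by (F5) the posterior of $\mu$ has Poincaré constant at most $C/\alpha_B$.

By density, it suffices to treat bounded $F$. The law of $z$ given $\mu$ is an exponential family with natural parameter $\mu$, so
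$$\nabla_\mu E[F\mid\mu]=\mathrm{Cov}(F,z\mid\mu).$$
By (F2), $\mathrm{Cov}(z\mid\mu)\preceq I$. The squared norm of this gradient is thus at most $\mathrm{Var}(F\mid\mu)$. Hence
$$\mathrm{Var}(F)=E\,\mathrm{Var}(F\mid\mu)+\mathrm{Var}\big(E[F\mid\mu]\big)\le(1+C/\alpha_B)\,E\,\mathrm{Var}(F\mid\mu).$$
The second claim follows by applying (F2) to the law of $z$ given $\mu$. ∎

### Proof of Theorem 3

*Upper bound.* Take $b=\sqrt v\,\mathbf 1$. Then $b^T\Gamma^{-1}b\le vm$, and $b^Tp\le\sqrt v(1+B)m$ by Lemma 1(b). Theorem 1 gives $\tau\le C_Bvm^2$.

*Consequences of (5).* By Lemma 1(b), $p_i\ge\frac34\phi(B)$. So Lemma 2 gives
$$\|J\|_4\le C_B/m.\tag{16}$$
The function $\mathrm{Var}(z_i\mid\mu)$ is positive and continuous in $\mu_i$. By conditional independence,
$$\mathrm{Var}(g)\ge\sum_ia_i^2\,E\,\mathrm{Var}(z_i\mid\mu)\ge c_B|a|^2.\tag{17}$$

*The boundary correction.* For $0<\eta\le1$, define
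$$n_i=\eta^{-1}Ee^{-z_i/\eta},\qquad k_i(s)=\frac{e^{-s/\eta}}{n_i},\qquad F(z)=\sum_ia_ik_i(z_i),\qquad h=g+F .$$
When $|\mu_i|\le B$, the conditional density of $z_i$ on $(0,1]$ is at least $\phi(B+1)$. Hence $n_i\ge\frac34(1-e^{-1})\phi(B+1)$. It follows that
$$Ek_i'(z_i)=-1,\qquad Ek_i(z_i)^2\le\frac{\eta}{n_i}\le C_B\eta,\qquad\sup_{s>0}|k_i''(s)|\le C_B\eta^{-2}.\tag{18}$$
By Lemma 4 and conditional independence,
$$\mathrm{Var}(F)\le C_B\sum_ia_i^2\,Ek_i(z_i)^2\le C_B\,\eta\,|a|^2.\tag{19}$$

*The corrected function is slow.* Fix $\nu$ and consider
$$V(z)=\nu^T\nabla h(z)=\sum_ia_i\nu_i\big(1+k_i'(z_i)\big).$$
By (18), $V$ has mean zero under $Q$, and
$$|\nabla V|^2\le l^2:=C_B\eta^{-4}\sum_ia_i^2\nu_i^2 .$$
Applying the second part of Lemma 4 to $V$ gives $E[V^2\mid\nu]\le C_Bl^2$. Applying it to $V^2$ gives $\mathrm{Var}(V^2\mid\nu)\le C_Bl^2E[V^2\mid\nu]$. Thus $E[V^4\mid\nu]\le C_Bl^4$.

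Since $E[\nu_i^2\nu_j^2]\le3v^2$, averaging over $\nu$ yields $\|V\|_4^2\le C_B\,v\,\eta^{-4}|a|^2$. By (3) and (16),
$$\mathcal E(h)\le C_B\,\frac{v\,|a|^2}{\eta^4m^2}.\tag{20}$$

*Conclusion.* The quadratic form $\varphi\mapsto E[\varphi\,(I-P^t)\varphi]$ is nonnegative. Because $0\preceq P\preceq I$, it is at most $\min\{\mathrm{Var}(\varphi),\ t\,\mathcal E(\varphi)\}$. Writing $g=h-F$, we get
$$(1-\rho_t(g))\,\mathrm{Var}(g)\le2\,\mathrm{Var}(F)+2t\,\mathcal E(h).$$
By (17), (19) and (20),
$$1-\rho_t(g)\le C_B\Big(\eta+\frac{vt}{\eta^4m^2}\Big).$$
If $vt\le m^2$, choose $\eta=(vt/m^2)^{1/5}$ to obtain the stated bound. Otherwise the bound holds with $C_B\ge1$, because $\rho_t(g)\ge0$.

In particular, $\rho_t(g)\ge1/2$ for all $t\le c_Bm^2/v$. The remaining autocorrelations are nonnegative, so
$$\tau(g)\ge1+\lfloor c_Bm^2/v\rfloor\ge c_Bm^2/v.\qquad∎$$
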